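# Which cumulants of disjoint cycles can a structured random matrix have?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the local free cumulants of a structured random matrix ensemble are given. We determine which continuous functions can occur as uniform limits of its rescaled cumulants of disjoint cycles. Two cycles obey a single positivity condition, and three or more obey only the obvious symmetries. This decides when the cumulants of disjoint cycles can be made to vanish, at each fixed order and for large matrix size. For the free cumulants of a compactly supported measure, it is possible exactly when the Cauchy transform is univalent. It is always possible after multiplying the local free cumulants by a factor $t\ge2$, and $2$ is optimal. The local free cumulants of the open QSSEP lie exactly on the boundary of the positivity condition.

&nbsp;

In [1, 2], Bernard and Hruza describe structured random matrices through cumulants of entries arranged along cycles. A single cycle gives the local free cumulants, which fix the spectrum. Several disjoint cycles give further data, whose size is bounded by the fourth axiom of [2] and which enter the fluctuations of traces. Here we ask how much freedom these data have once the local free cumulants are fixed, and in particular whether they can be switched off, as they are for the GUE.

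To a list of entries we attach the directed graph with one edge $i\to j$ for each $M_{ij}$. We write $x_i=i/N$ and read the axioms as follows.

**Definition** (Axioms and local cumulants). *An ensemble is a sequence of random hermitian $N\times N$ matrices with finite moments. All estimates below are for fixed order $n$, uniformly in the indices.*

- *(i) The law of $M$ is invariant under conjugation by diagonal unitaries. Thus only balanced graphs, which are unions of closed walks, have non-zero cumulants.*
- *(ii) A cumulant of $n$ entries with connected graph is $O(N^{1-n})$.*
- *(iii) There are continuous functions $g_n$ on $[0,1]^n$ with $N^{n-1}C_n[M_{i_1i_2},\dots,M_{i_ni_1}]=g_n(x_{i_1},\dots,x_{i_n})+o(1)$ whenever the indices take at least $n-1$ distinct values.*
- *(iv) A cumulant of $n$ entries whose graph has $r\ge2$ components is $O(N^{2-r-n})$.*

*The ensemble has local cumulants $\mathbf g=(g_{n_1,\dots,n_r})_{r\ge1}$ if, for $r$ cycles of lengths $n_1,\dots,n_r$ on $n=\sum n_c$ distinct indices, $N^{n+r-2}C_n=g_{n_1,\dots,n_r}+o(1)$, the function being evaluated at the corresponding points $x_i$.*

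Some restriction on coincidences is needed in (iii), since unitarily invariant ensembles have $N^2C_3[M_{11},M_{11},M_{11}]\to2g_3$.

We call a family $\mathbf g$ *symmetric* if it is invariant under rotating a cycle and under permuting the cycles, and is conjugated when all cycles are reversed. We call $g=(g_n)$ *realizable* if it comes from an ensemble satisfying (i)–(iii) and the weaker factorization property

- *(iv′) A cumulant of $n$ entries whose graph has $r\ge2$ components is $o(N^{r-n})$.*

We call $g$ *decouplable* if it comes from an ensemble satisfying (i)–(iv) in which, for every $n$, all cumulants of order $n$ with disconnected graph are exactly zero for $N\ge N_0(n)$.

The answer involves two hermitian forms. Let $\mathcal P=\bigoplus_{p\ge0}L^2([0,1]^p)$, and let $\mathcal H=\bigoplus_{n\ge1}\mathcal H_n$, where $\mathcal H_n\subset L^2([0,1]^n)$ consists of the rotation invariant functions. Both sums are algebraic, and we regard their elements as functions of words.

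A *kernel* is a measurable family $B_{xy}$ of sesquilinear forms on $\mathcal P$, uniformly bounded on words of bounded length. It is *positive* if each $B_{xy}$ is positive semidefinite. Products and traces are defined by

$$(BB')_{xy}(\varphi,\varphi')=\int dz\,(B_{xz}\otimes B'_{zy})(\varphi^z,\varphi'^z),\qquad \operatorname{Tr}B\,(f)=\int dx\,B_{xx}(f^x,f^x),$$

where $\varphi^z(u,u')=\varphi(u,z,u')$, $f\in\mathcal H$ and $f^x(u)=f(x,u)$. Both operations preserve positivity, and $\operatorname{Tr}BB'=\operatorname{Tr}B'B$ by rotation invariance. With $v^*$ the reversed word, put

$$A_{xy}(\varphi,\varphi')=\sum_{p,q\ge0}\int du\,dv\;\varphi_p(u)\,\overline{\varphi'_q(v)}\;g_{p+q+2}(x,u,y,v^*),$$

$$Q_g=-\operatorname{Tr}\log(1-A)=\sum_{k\ge1}\frac1k\operatorname{Tr}A^k,\qquad \Gamma(f)=\sum_{m,n\ge1}\frac1{mn}\int du\,dv\;f_m(u)\overline{f_n(v)}\,g_{m,n}(u;v^*). \tag{1}$$

A trace of $k$ kernels vanishes on $\mathcal H_{<k}$, so all series are finite on a given $f$. On $\mathcal H_{\le D}$ both forms are bounded, and they depend continuously on the local cumulants of order at most $2D$ in the supremum norm.

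**Proposition 1** (Possible cumulants of disjoint cycles). *Let $g$ be realizable, and complete it to a symmetric family $\mathbf g$ of continuous functions. There is an ensemble satisfying (i)–(iv) with local cumulants $\mathbf g$ if and only if $Q_g+\Gamma\ge0$ on $\mathcal H$. Moreover, $g$ is decouplable if and only if $Q_g\ge0$.*

**Proposition 2** (Unstructured case). *Let $g_n=\kappa_n(\mu)$ be the free cumulants of a compactly supported probability measure $\mu$. The following are equivalent:*

- *(a) some ensemble satisfying (i)–(iv) has these local free cumulants and $g_{m,n}=0$ for all $m,n$;*
- *(b) $G(z)=\int(z-x)^{-1}\mu(dx)$ is injective on the upper half-plane $\mathbb C^+$;*
- *(c) $g$ is decouplable, by a unitarily invariant ensemble.*

**Proposition 3** (Universal threshold). *If $g$ is realizable, then $tg=(tg_n)$ is decouplable for every real $t\ge2$. For the free cumulants of $\frac12(\delta_{-1}+\delta_1)$, this fails for every $0<t<2$.*

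For the steady state of the open QSSEP with reservoir densities $0$ and $1$, Biane [5] identified the loop polynomials of Bernard and Jin [4] as

$$g_n(x_1,\dots,x_n)=\kappa_n(\Pi_{x_1},\dots,\Pi_{x_n}), \tag{2}$$

the free cumulants of the indicator functions $\Pi_x=\mathbf 1_{[0,x]}$ for Lebesgue measure on $[0,1]$.

**Proposition 4** (QSSEP is critical). *For the family (2) and $t>0$, we have $Q_{tg}\ge0$ if and only if $t\ge1$. In particular, if (2) is realizable, then it is decouplable.*

We first record some consequences. Compactly supported unimodal laws have univalent Cauchy transforms [12, Theorem 1.23], so they are decouplable. This includes the uniform law, which is not freely infinitely divisible. In contrast, for a symmetric $\mu$ whose support avoids $0$, the function $G$ has simple zeros at both $0$ and $\infty$ and is not injective on $\mathbb C^+$. Such a spectrum forces correlations between disjoint cycles at the full order allowed by (iv).

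Up to a dilation, $2g$ describes the submatrix on the even sites. Hence the even-site submatrix of *any* structured ensemble has the same local free cumulants as an ensemble with uncorrelated disjoint cycles.

For unitarily invariant matrices, the $g_{n_1,\dots,n_r}$ are the higher order free cumulants of Collins, Mingo, Śniady and Speicher [3]. These are known to vanish for Gaussian and Wishart matrices, and disjoint cycles are independent in Pólya ensembles, whose Fourier transform factorizes [6]. The covariance formula (5) below extends the second order formula of [3]. Related formulas for variance profiles and block Gaussian matrices are in [7, 8]. Those works compute the fluctuations of given ensembles, whereas Proposition 1 solves the inverse problem.

The link between Grunsky-type positivity and univalence used for Proposition 2 is classical. It goes back to Loewner, FitzGerald [9] and Horn [10]; see also [11]. We include a proof of the version we need. We do not use the stability statements of [2].

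***Proof.*** Positivity is necessary because $Q_g+\Gamma$ is a limiting variance. For the converse we approximate $\mathbf g$ by step functions, which reduces the problem to a finite-dimensional moment problem for traces of blocks. The other propositions then follow from a study of the sign of $Q_g$.

**Conventions.** A step function of level $d$, with $d$ a power of $2$, is constant on products of the intervals $J_c=(\frac{c-1}d,\frac cd]$. Let $\mathcal K$ be the uniform closure of the step functions on $(0,1]^n$. It contains the continuous functions on $[0,1]^n$ and is stable under products, identification of variables and partial integration. Riemann sums of its elements converge uniformly. Auxiliary ensembles may have local cumulants in $\mathcal K$.

For a symmetric family $\mathbf g$ in $\mathcal K$, let $\Lambda_N$ be the normalized linear functional on polynomials in the entries whose cumulants are

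$$C_n[M_{i_1j_1},\dots,M_{i_nj_n}]=\sum_{\sigma\in S_n}\mathbf 1[j_k=i_{\sigma(k)}\ \forall k]\;N^{2-\#\sigma-n}\,g_\sigma(x_{i_1},\dots,x_{i_n}). \tag{3}$$

Here $\#\sigma$ is the number of cycles of $\sigma$, and $g_\sigma$ is $g_{n_1,\dots,n_r}$ evaluated on these cycles. The functional $\Lambda_N$ is real but need not be positive.

A graph with $r$ components only admits permutations with $\#\sigma\ge r$. In (iii) there is exactly one admissible $\sigma$ with $\#\sigma=1$. Thus cumulants of the form (3) satisfy (i)–(iv) with local cumulants $\mathbf g$, even if each $g_\sigma$ is perturbed by a uniform $o(1)$.

**Covariance of Wick cycles.** The Wick product $:\!X_1\cdots X_n\!:$ is the coefficient of $\lambda_1\cdots\lambda_n$ in $e^{\lambda\cdot X}/\mathbb E\,e^{\lambda\cdot X}$. It has mean zero. We use the diagram formula [13]: the joint cumulant of $k\ge2$ Wick products is the sum of $C_\pi$ over the partitions $\pi$ of all factors which connect the $k$ products and have no block inside a single product.

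For $f\in\mathcal H$ with components in $\mathcal K$, set

$$W(f)=\sum_m\frac1m\sum_{i_1,\dots,i_m}f_m(x_{i_1},\dots,x_{i_m})\,:\!M_{i_1i_2}\cdots M_{i_mi_1}\!:. \tag{4}$$

We claim that, for any functional satisfying (i)–(iv) and having two-cycle limits $g_{m,n}$,

$$\lim_{N\to\infty}\mathbb E\big[W(f)\overline{W(f)}\big]=Q_g(f)+\Gamma(f). \tag{5}$$

A term consists of a black closed walk with $m$ edges and $V_1$ vertices, a white one with $n$ edges and $V_2$ vertices, and a partition $\pi$ of the edges into balanced two-coloured blocks. Suppose the walks share $k$ vertices, and let $c(B)$ be the number of components of a block $B$. After summing over the indices, each such pattern contributes $O(N^e)$ with

$$e=V_1+V_2-k+\sum_{B\in\pi}\big(2-c(B)\big)-m-n .$$

Only connected blocks give a positive summand. An Euler circuit of such a block passes from black to white somewhere, so the block contains a black edge ending at a shared vertex. Each unshared black vertex is the end of a black edge. Therefore

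$$\#\{\text{connected blocks}\}\le m-(V_1-k). \tag{6}$$

This gives $e\le V_2-n$, and by symmetry $e\le V_1-m$. Only pairs of simple cycles survive.

If $k=0$, then $\pi$ has one block and we obtain $\Gamma$. If $k\ge1$, the shared vertices cut each cycle into $k$ arcs, and balanced blocks are unions of arcs. Then $e=0$ requires $k$ blocks, each made of a black arc $x\to y$ and a white arc $y\to x$. By (iii), each block produces a factor $A_{xy}$. Choosing one of the $k$ shared vertices as origin gives $\frac1k\operatorname{Tr}A^k$. This proves (5).

**Open paths.** We next show that

$$g\text{ realizable}\quad\Longrightarrow\quad\Psi:=\sum_{k\ge1}A^k\ \text{ is a positive kernel}. \tag{7}$$

Take $i\ne j$ with $x_i\to x$ and $x_j\to y$. For continuous $\varphi\in\mathcal P$, put

$$Y=\sum_p\sum_{l_1,\dots,l_p}\varphi_p(x_{l_1},\dots,x_{l_p}):\!M_{il_1}\cdots M_{l_pj}\!:.$$

The graph of a term of $\mathbb E|Y|^2$ is connected, with $V=V_1+V_2-k$ vertices, of which $V-2$ are summed. If the blocks of $\pi$ have $c$ components in total, the contribution is $O(N^{V-2+c-m-n})$. These components contain $c$ edge-disjoint cycles, so $c$ is at most the cycle rank $m+n-V+1$. By (iv′), patterns with a disconnected block therefore contribute $o(N^{-1})$.

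For the other patterns, (6) still holds. It bounds the exponent by $V_2-n-2\le-1$, and likewise by $V_1-m-2\le-1$. Equality requires two self-avoiding paths whose arcs are paired as above. Hence $N\,\mathbb E|Y|^2\to\Psi_{xy}(\varphi,\varphi)$, and (7) follows by density.

**Adding a GUE.** Let $s$ be the family with $s_2=1$ and all other functions zero. If $\Psi$ is positive, then for every $D$ and $\varepsilon>0$ there is $c>0$ such that

$$Q_{g+\varepsilon s}(f)\ge Q_g(f)+c\|f\|^2\qquad(f\in\mathcal H_{\le D}). \tag{8}$$

Indeed, $A$ is replaced by $A+\varepsilon S$, where $S_{xy}(\varphi,\varphi')=\varphi_0\overline{\varphi'_0}$ is positive. We have $1-A-\varepsilon S=(1-\varepsilon S(1+\Psi))(1-A)$. The logarithm of a product of formal series is additive modulo commutators, so

$$Q_{g+\varepsilon s}-Q_g=\sum_{j\ge1}\frac{\varepsilon^j}jT_j,\qquad T_j=\operatorname{Tr}(S+S\Psi)^j\ge0 .$$

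The form $T_j$ vanishes on $\mathcal H_{<j}$ and equals $\|f\|^2$ on $\mathcal H_j$. Thus $\|f_j\|\le T_j(f)^{1/2}+C\sum_{l>j}\|f_l\|$, and descending induction on $j$ gives (8).

The GUE also leaves room to move the local free cumulants:

> **(∗)** For $D\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For any symmetric $h_1,\dots,h_D\in\mathcal K$ bounded by $\delta$, some ensemble satisfying (i)–(iv) has $g_n=\varepsilon s_n+h_n$ for $n\le D$.

By scaling we may take $\varepsilon=1$. Let $Z$ be a GUE matrix with entries of variance $1/N$. For symmetric $k_1,\dots,k_D\in\mathcal K$, define the hermitian matrix

$$X_{ij}=Z_{ij}+\delta_{ij}k_1(x_i)+\sum_{n=2}^D\ \sum_{l_1,\dots,l_{n-2}}\overline{k_n(x_i,x_{l_1},\dots,x_{l_{n-2}},x_j)}\;:\!Z_{il_1}\cdots Z_{l_{n-2}j}\!:.$$

By Wick's theorem, a cumulant of $n$ entries of $X$ is a finite sum over connected ribbon graphs with $n$ vertices and no self-loops. Each vertex has one marked corner, carrying its external indices. The faces containing marked corners are the cycles of a permutation $\sigma$ and impose $j_k=i_{\sigma(k)}$. The other faces carry free indices.

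With $p$ edges and $L$ free faces, the weight is $N^{L-p}$ times a Riemann sum. Euler's formula gives $L-p\le2-n-\#\sigma$. So the cumulants of $X$ have the form (3) up to $o(1)$, and $k\mapsto(g_n)_{n\le D}$ is a continuous polynomial map on the real Banach space of symmetric families in $\mathcal K$.

The graphs linear in $k$ are stars, with $n$ choices for the centre. Hence $g_n=s_n+nk_n+O(\|k\|_\infty^2)$, and the inverse function theorem proves (∗).

**Traces of blocks.** Fix $d$ and $D$. Let $P_c$ be the projection on the indices with $x_i\in J_c$. For a word $\alpha=(c_1,\dots,c_n)$ with $1\le n\le D$, put

$$\tau_\alpha(M)=N^{-1}\operatorname{tr}(P_{c_1}M\cdots P_{c_n}M).$$

The vector $\tau(M)$ lies in the real vector space $E$ of families which are invariant under rotation of $\alpha$ and conjugated by its reversal.

For any functional satisfying (i)–(iii) and (iv′), the mean of $\tau$ has a limit $\bar\tau(g)$ of the form

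$$\bar\tau_\alpha(g)=\int_{J_{c_1}\times\cdots\times J_{c_n}}g_n+(\text{integrals of products of }g_1,\dots,g_{n-1}). \tag{9}$$

This is the moment formula of [1]. To see it, note that a pattern with $V$ vertices, whose blocks have $c$ components, contributes $O(N^{V-1+c-n})$, and that $c\le n-V+1$. By (iv′), only patterns in which every block is a simple cycle survive, and (iii) evaluates them. By triangularity, $\bar\tau$ is a homeomorphism from the symmetric level $d$ families $(g_n)_{n\le D}$ onto $E$.

**Exact realization up to order $D$.** Let $\mathbf g'$ be a symmetric family of level $d$, with functional $\Lambda_N$. Assume that:

- **(A)** $Q_{g'}+\Gamma'$ is positive definite on the level $d$ functions in $\mathcal H_{\le D}$;
- **(B)** every symmetric level $d$ family close enough to $(g'_n)_{n\le D}$ gives the first $D$ local free cumulants of an ensemble satisfying (i)–(iii) and (iv′).

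We construct, for all large $N$, a random hermitian matrix whose moments of degree at most $D$ are exactly those of $\Lambda_N$. Its law will be invariant under the group $\mathcal U$ of unitaries commuting with all $P_c$.

**(1) Coordinates.** The cumulant generating function $K$ of $\Lambda_N$ is a combination of products of block traces, so $\Lambda_N$ is $\mathcal U$-invariant. By the first fundamental theorem of invariant theory [14], the $\mathcal U$-invariant polynomials of degree at most $D$ are the polynomials in the $\tau_\alpha$ whose monomials have total word length at most $D$.

Let $w_\alpha=\;:\!\tau_\alpha\!:\;=e^{-K(\partial)}\tau_\alpha$. The operator $K(\partial)$ is a combination, with coefficients proportional to $N^{2-2r}$, of products of $r\ge1$ operators

$$N^{1-n}\sum_{i_1,\dots,i_n}\frac{\partial}{\partial M_{i_1i_2}}\cdots\frac{\partial}{\partial M_{i_ni_1}},$$

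each index running over a prescribed block.

Such a sum of derivatives turns a product of $k$ traces into a sum of products of at most $k+n-1$ traces, counting the empty ones $\operatorname{tr}P_c$. This is because composition with an $n$-cycle adds at most $n-1$ cycles to a permutation. The prefactor $N^{1-n}$ compensates the additional traces.

Hence $w_\alpha$ equals $\tau_\alpha$ plus a polynomial in $\tau$ of smaller total word length, whose coefficients converge as $N\to\infty$. These operations respect reversal and conjugation. Inverting, we get $\tau=\Phi_N(w)$ for a triangular polynomial bijection $\Phi_N$ of $E$ with convergent coefficients. Every invariant polynomial of degree at most $D$ is thus a polynomial of degree at most $D$ in $w$.

**(2) A moment problem.** The variables $Nw_\alpha$ are of the form (4). Under $\Lambda_N$ they have mean zero, and by (5) and (A) their covariance has a positive definite limit on $E$.

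Their cumulants of order $k$ are $O(N^{2-k})$, by the genus estimate of [3], which we recall. Let $\gamma$ be the permutation of the $n$ factors whose $k$ cycles are the traces. A term is indexed by a partition $\pi$ connecting the traces and a permutation $\sigma$ preserving its blocks. Its size is $O(N^{2|\pi|-\#\sigma-n+\#(\sigma^{-1}\gamma)})$. If $\gamma$ and $\sigma$ have $o$ joint orbits, Euler's formula and connectivity give

$$k+\#\sigma+\#(\sigma^{-1}\gamma)-n\le2o,\qquad o\le1+\#\sigma-|\pi| .$$

So the exponent is at most $2-k$.

The moments of $Nw$ therefore converge to those of a non-degenerate Gaussian vector on $E$. Every non-zero non-negative polynomial has a positive Gaussian mean. Consequently the vector of Gaussian moments of degrees $1,\dots,D$ is interior to the convex hull of the moment vectors of point masses. It is then interior to the hull of finitely many of them, located at points $\xi_l\in E$ independent of $N$. For large $N$ we obtain probabilities $p_l=p_l(N)$ with

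$$\Lambda_N[q(Nw)]=\sum_lp_l\,q(\xi_l)\qquad(\deg q\le D). \tag{10}$$

Comparing (9) with (10) for $\tau=\Phi_N(w)$ shows that $\Phi_N(0)\to\bar\tau(g')$. Hence $\Phi_N(\xi_l/N)\to\bar\tau(g')$ for each $l$.

**(3) Matrices with prescribed traces.** By (B), a neighbourhood of $\bar\tau(g')$ consists of limits of vectors $\mathbb E\,\tau(M)$. Approximate the vertices of a small simplex around $\bar\tau(g')$ by such means, at a common large size $L$ divisible by $d$. A mean lies in the convex hull of the values averaged. So $\bar\tau(g')$ is interior to the convex hull of $\tau(M^{(1)}),\dots,\tau(M^{(J)})$, for some fixed hermitian $L\times L$ matrices $M^{(j)}$.

For a probability vector $\lambda$, cut $[0,R]$, with $R=\lfloor N/L\rfloor$, into consecutive intervals $I_j$ of lengths $R\lambda_j$. Let $M(\lambda)$ be the direct sum of the matrices

$$\sum_j\big|I_j\cap[\ell-1,\ell]\big|\,M^{(j)},\qquad \ell=1,\dots,R,$$

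padded with zeros, with the indices sorted according to their blocks. It depends continuously on $\lambda$. All but at most $J$ summands equal one of the $M^{(j)}$, so

$$\tau(M(\lambda))=\sum_j\lambda_j\tau(M^{(j)})+O(1/N)$$

uniformly in $\lambda$.

The affine map on the right has a continuous right inverse $y\mapsto\lambda(y)$ on a closed ball around $\bar\tau(g')$. The map $y\mapsto\tau(M(\lambda(y)))$ is uniformly close to the identity. By Brouwer's theorem, its image contains the concentric ball of half the radius for large $N$. We can therefore choose hermitian matrices $M_l$ with $\tau(M_l)=\Phi_N(\xi_l/N)$, that is, $Nw(M_l)=\xi_l$.

Now take $M=UM_lU^\dagger$, where $l$ has law $(p_l)$ and $U$ is an independent Haar element of $\mathcal U$. By (10), $\mathbb E$ and $\Lambda_N$ agree on invariant polynomials of degree at most $D$. Both functionals are invariant, so they agree on all polynomials of that degree.

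**Proof of Proposition 1.** Necessity follows from (5) and density.

Suppose that $Q_g+\Gamma\ge0$. Fix $D\ge2$ and put $\varepsilon=1/D$. By (7) and (8), $Q_{g+\varepsilon s}+\Gamma\ge c\|\cdot\|^2$ on $\mathcal H_{\le D}$. Let $\mathbf g'$ be the family of level $d$ cell averages of $\mathbf g+\varepsilon s$. Choose $d$ so large that, up to order $2D$, the uniform error is below $\min(1/D,\delta/2)$, with $\delta$ from (∗), and small enough for (A) to hold.

For $g''$ close to $g'$, apply (∗) to $h=g''-g-\varepsilon s$, and add the resulting ensemble to an independent realization of $g$. Cumulants add, so (B) holds.

For $N\ge N_D$ we thus have a matrix whose cumulants up to order $D$ are exactly (3), with functions within $2/D$ of $\mathbf g$. Take $N_D$ increasing and use this matrix for $N_D\le N<N_{D+1}$. The resulting ensemble satisfies (i)–(iv) and has local cumulants $\mathbf g$.

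If all functions with $r\ge2$ are zero, so are their cell averages. Then (3) vanishes on disconnected graphs, which shows that $Q_g\ge0$ implies decouplability. The converse is (5) with $\Gamma=0$.

**Proof of Proposition 2.** The family $g$ is realized by Haar conjugates of deterministic matrices [3]. Clearly (c) implies (a), and by (5), (a) implies that $Q_g\ge0$ on the constant functions $1_n\in\mathcal H_n$. Conversely, if $Q_g\ge0$ on the span of these functions, the preceding proof works with $d=1$ and gives (c). It remains to show that this positivity is equivalent to (b).

Let $R(a)=\sum_{n\ge0}\kappa_{n+1}a^n$ and $F=1/G$. From (1),

$$\sum_{m,n}Q_g(1_m,1_n)\,a^mb^n=-\log\Big(1-ab\,\frac{R(a)-R(b)}{a-b}\Big).$$

Substitute $a=G(z)$ and $b=G(w)$, and use $z=F(z)+R(G(z))$. The right side becomes

$$\log\frac{F(z)-F(w)}{z-w}=\sum_{m,n\ge1}c_{mn}z^{-m}w^{-n}. \tag{11}$$

The substitution is real, triangular and invertible. So we must show that $(c_{mn})\ge0$ if and only if $F$ is injective on $\mathbb C^+$.

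Suppose that $c_{mn}=e_m\cdot e_n$ for vectors in a real Hilbert space. Put $\phi(z)=\sum e_mz^{-m}$ for large $|z|$, with values in the complexification. For $z,w\in\mathbb C^+$, the ratio $(F(z)-\overline{F(w)})/(z-\bar w)$ is a quotient of two points of $\mathbb C^+$. Its logarithm is therefore holomorphic in $(z,\bar w)$, and near infinity it equals $\phi(z)\cdot\overline{\phi(w)}$.

For large $y$, the squared norms of the Taylor coefficients of $\phi$ at $iy$ are diagonal Taylor coefficients of this logarithm. By Cauchy's estimates, $\phi$ extends to the disc $|z-iy|<y$. These discs exhaust $\mathbb C^+$. Hence $F(z)-F(w)=(z-w)e^{\phi(z)\cdot\phi(w)}$ on $\mathbb C^+\times\mathbb C^+$, and $F$ is injective.

Conversely, suppose that $F$ is injective on $\mathbb C^+$, and let $p(z)=\sum_{n\ge1}p_nz^n$ be a real polynomial. The corresponding combination $P$ of Faber polynomials satisfies

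$$P\circ F=p+h,\qquad h(z)=\sum_{m\ge1}h_mz^{-m}\ \text{ near }\infty,\qquad h_m=-\sum_nnp_nc_{nm}.$$

Let $\Omega$ be the upper half of a large disc $|z|<\varrho$. Then $F$ maps $\Omega$ injectively into the upper half of the interior of the curve $F(|z|=\varrho)$. The area formula for this interior and reflection symmetry give

$$\iint_\Omega|p'+h'|^2\le\frac\pi2\Big(\sum_nnp_n^2\varrho^{2n}-\sum_mmh_m^2\varrho^{-2m}\Big)\le\iint_\Omega|p'|^2 .$$

So $h$ has finite Dirichlet integral on $\Omega$, and $\iint_\Omega\nabla\operatorname{Im}p\cdot\nabla\operatorname{Im}h\le0$.

Since $\operatorname{Im}p=O(\operatorname{Im}z)$, cutting it off near the real axis changes it arbitrarily little in Dirichlet norm. Green's formula thus applies with a boundary term on the semicircle only. It evaluates the last integral as

$$\frac\pi2\sum_nnp_nh_n=-\frac\pi2\sum_{m,n}mn\,p_mp_nc_{mn}.$$

Hence $(c_{mn})\ge0$.

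**Proof of Proposition 3.** For $t\ge1$ the family $tg$ is realizable. Indeed, take a realization of $g$ of size $N'=\lceil tN\rceil$, keep the indices $\lfloor iN'/N\rfloor$ for $1\le i\le N$, and multiply by $t$.

Since $1-A=(1+\Psi)^{-1}$, we have $1-tA=(1-(t-1)\Psi)(1+\Psi)^{-1}$. Therefore

$$Q_{tg}=\sum_{k\ge1}\frac{(t-1)^k-(-1)^k}{k}\operatorname{Tr}\Psi^k . \tag{12}$$

All coefficients are non-negative for $t\ge2$. So $Q_{tg}\ge0$ by (7), and Proposition 1 applies.

For $\frac12(\delta_{-1}+\delta_1)$ we have $\kappa_2=1$ and $\kappa_4=-1$. Then $Q_{tg}(1_2)=t\kappa_4+\frac12t^2\kappa_2^2=\frac12t(t-2)$, which is negative for $0<t<2$.

**Proof of Proposition 4.** Take $f_1(x)=x-\frac12$, $f_2=1$ and no other components. From (2),

$$g_2(x,x)=x(1-x),\qquad\int g_3(x,u,x)\,du=\tfrac12x(1-x)(1-2x).$$

For the fourth order term put $\eta(z)=\frac12-z$, and write $\langle\cdot\rangle$ for integration over $z\in[0,1]$. Then

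$$\iiint g_4(x,u,x,v)=\int dx\,\Big(\big\langle(\Pi_x-x)^2\eta^2\big\rangle-2\langle\Pi_x\eta\rangle^2\Big)=\frac7{360}-\frac1{60}=\frac1{360}.$$

Hence $\operatorname{Tr}A(f)=\frac1{120}-\frac1{60}+\frac1{360}=-\frac1{180}$ and $\operatorname{Tr}A^2(f)=\iint g_2^2=\frac1{90}$. This gives

$$Q_{tg}(f)=\frac{t(t-1)}{180},$$

which is negative for $0<t<1$.

For $t\ge1$, identity (12) applied to $g/2$ shows that it suffices to prove that the kernel $\Psi=\sum_{k\ge1}(A/2)^k$ is positive. We do this by writing it as an average of squares over Brownian paths.

**(1) Generating functions.** Let $\mathcal A$ be the real free algebra on finitely many letters $X_l$, truncated above an arbitrary degree, and let $\mathcal N$ be its nilpotent ideal of positive degree. Take $a(u)=\sum_la_l(u)X_l$ with smooth real $a_l$. For a kernel $B$, let $\hat B(x,y)\in\mathcal A\otimes\mathcal A$ be the value of $B_{xy}$ on two copies of the word function $(u_1,\dots,u_p)\mapsto a(u_1)\cdots a(u_p)$.

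The coefficients of $\hat B(x,y)$ form the matrix of $B_{xy}$ on the products $a_{l_1}(u_1)\cdots a_{l_p}(u_p)$. As the $a_l$ vary, these span a dense subspace of $\mathcal P$. So it suffices to write $\hat\Psi(x,y)=\int Z\otimes Z\,d\nu$ with $Z\in\mathcal A$ and $\nu$ a positive measure. Note that

$$\widehat{BB'}(x,y)=\int\hat B(x,z)\,\big(a(z)\otimes a(z)\big)\,\hat B'(z,y)\,dz .$$

**(2) A Green function.** Let $h(z)=\int a(u)\Pi_u(z)\,du=\int_z^1a$. Solving degree by degree, choose $c\in1+\mathcal N$ so that $\psi=c-h$ satisfies $\langle\psi^{-1}\rangle=1$. Then $\psi'=a$. Put $\rho=\psi^{-1}\otimes\psi^{-1}$. We claim that

$$\hat A(x,y)=\big\langle\Pi_x\,\rho\,(\Pi_y-\beta)\big\rangle,\qquad\beta=\langle\rho\rangle^{-1}\langle\rho\,\Pi_y\rangle . \tag{13}$$

Let $H$ be a function with values in a nilpotent ideal $\mathcal I$ of an algebra, and let $b\in1+\mathcal I$ satisfy $\langle(b-H)^{-1}\rangle=1$. Then

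$$\big\langle\Pi_x(b-H)^{-1}\big\rangle=\sum_{n\ge0}\kappa_{n+1}(\Pi_x,H,\dots,H),$$

with coefficients multiplied in order. To see this, expand $(b-H)^{-1}=\sum_nb^{-1}(Hb^{-1})^n$ and apply the moment–cumulant formula [15]. Sort the non-crossing partitions by the block containing $\Pi_x$. Each gap of that block sums to $\langle(b-H)^{-1}\rangle=1$.

Apply this in the upper triangular matrices over $\mathcal A\otimes\mathcal A^{\rm op}$, with

$$H=\begin{pmatrix}h\otimes1&\Pi_y\\0&1\otimes h\end{pmatrix},\qquad b=\begin{pmatrix}c\otimes1&\beta\\0&1\otimes c\end{pmatrix}.$$

Written with the product of $\mathcal A\otimes\mathcal A$, the upper right entry of $(b-H)^{-1}$ is $\rho(\Pi_y-\beta)$, which has mean zero. The upper right entry of the cumulant series is $\hat A(x,y)$. This proves (13).

By (13), $\hat A$ vanishes at $x=0,1$ and satisfies $-\partial_x(\psi\otimes\psi)\partial_x\hat A=\delta(x-y)$. Since $\Psi=\frac12A+\frac12A\Psi$, it follows that

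$$\Big(-\partial_x(\psi\otimes\psi)\partial_x-\tfrac12\,a\otimes a\Big)\hat\Psi=\tfrac12\,\delta(x-y),\qquad\hat\Psi(0,y)=\hat\Psi(1,y)=0. \tag{14}$$

**(3) Splitting the potential.** Solve $\phi_R'=\frac12\phi_R\psi^{-1}a$ with $\phi_R(0)=1$. Set $\phi_L=\psi\phi_R^{-1}$ and $\theta=\phi_R'\phi_R^{-1}$. Then

$$\psi=\phi_L\phi_R,\qquad\phi_L'=\phi_L\theta,\qquad\phi_R'=\theta\phi_R,\qquad a=2\phi_L\theta\phi_R .$$

With $\Theta=\theta\otimes1+1\otimes\theta$, the operator in (14) equals

$$(\phi_L\otimes\phi_L)\Big[-(\partial+\Theta)(\partial-\Theta)-2\,\theta\otimes\theta\Big](\phi_R\otimes\phi_R).$$

The cross term of $\Theta^2$ cancels $2\,\theta\otimes\theta$. This is where the factor $\frac12$ is used. The bracket is thus $-\partial^2+V\otimes1+1\otimes V$, with $V=\theta'+\theta^2\in\mathcal N$.

Let $\nu_{xy}$ be the positive measure on paths $\omega$ from $x$ to $y$ given by Brownian motion with generator $\partial^2$, killed at $0$ and $1$, integrated over the duration. The duration has finite moments under $\nu_{xy}$. Let $U(\omega)\in\mathcal A$ be the time-ordered exponential of $-V$ along $\omega$, with earlier times on the left.

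By the Feynman–Kac formula, which here is a finite Dyson series, the Dirichlet Green function of the bracket is $\int U\otimes U\,d\nu_{xy}$. The solution of (14) is unique, by induction on the degree. Therefore

$$\hat\Psi(x,y)=\frac12\int Z\otimes Z\;d\nu_{xy},\qquad Z(\omega)=\phi_R(x)^{-1}\,U(\omega)\,\phi_L(y)^{-1}.$$

Thus $\Psi$ is positive. The last assertion of Proposition 4 follows from Proposition 1. $\qquad\blacksquare$

We close with three limitations of these results:

- In our construction the threshold $N_0(n)$ depends on the order $n$. We do not classify the spectra for which disjoint principal submatrices are exactly independent at each $N$, as they are in Pólya ensembles.
- For general structured $g$, the criterion is the inequality $Q_g\ge0$ itself. We do not know a geometric reformulation comparable to univalence.
- The sign of $Q_{tg}$ in Proposition 4 is unconditional. The realizability of (2) is a hypothesis which we have not proved. It would follow from properties (i)–(iii) and (iv′) for the QSSEP steady state, and does not require the stronger axiom (iv), left open for QSSEP in [2].
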